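# Entropy rate estimation for Markov chains without reversibility, stationarity or aperiodicity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, how long a sample path must be for the entropy rate of a $K$-state Markov chain to be estimated within a small error $\delta$ with probability $1-e^{-L}$. The chain need only be irreducible, and it may start anywhere. If the inverse of $\boldsymbol I-\boldsymbol P$ on centered functions has spectral radius at most $T_{\rm eig}$ and norm at most $T_{\rm sv}$, where $2\le T_{\rm eig}\le T_{\rm sv}\le KT_{\rm eig}$, the required length is of order**
$$\frac{K^2}{\delta\log(e+K^2/L)}+\frac{T_{\rm sv}L\log^2K}{\delta^2}+KT_{\rm eig}.$$
**One explicit estimator, which is told only $K$, attains this bound. In particular, a bound on the relaxation time suffices for non-reversible chains, and the cost of dropping reversibility is a factor of order $K$ in the middle term.**

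## I. Introduction

The *entropy rate* of a process $\{X_t\}$ on an alphabet of size $K$,
$$H:=\lim_{n\to\infty}\frac1nH(X_1,\dots,X_n),\tag{1}$$
is the number of nats per symbol needed to describe the process. When the law of the process is unknown, $H$ must be inferred from data, as in Shannon's study of printed English [1]. Some estimators are consistent for all stationary ergodic processes [2], but consistency does not say how long a sample path is needed.

For i.i.d. processes, a small error $\delta$ is achieved at fixed confidence with order $K/(\delta\log K)+\delta^{-2}\log^2K$ samples, and no fewer [3]–[5]. Nearly tight bounds at high confidence appear in [6].

Finite-sample bounds for Markov chains were obtained by Kamath and Verdú [7, Thm. 1]. For a reversible chain with relaxation time at most $T$ and any initial distribution, their estimator has error
$$O\left(\frac{K^2T}{n'\epsilon}+\sqrt{\frac{KT\log^2n'}{n'\epsilon}}\right)\tag{2}$$
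with probability $1-\epsilon$. Here $n'$ is the length that remains after order $KT\log(1/\epsilon)$ observations are discarded. For non-reversible chains they prove a similar bound, with additional logarithms, in terms of Paulin's pseudo spectral gap [8]. They ask for the minimax rate, and whether the relaxation time can be used without reversibility.

The closest subsequent work is that of Han, Jiao, Lee, Weissman, Wu and Yu [9], who treat chains that are both stationary and reversible. They show that consistent estimation is possible if and only if $n\gg K^2/\log K$, provided that $1+\Omega(K^{-1/2}\log^2K)\le T\ll K/\log^3K$. Under further restrictions on $n$ and $T$, they identify the optimal error as $K^2/(n\log K)$. Their upper bound holds with probability tending to one and, like (2), contains a term larger than $\sqrt{KT/n}$.

We treat all irreducible chains, all initial distributions and all confidence levels. Two time scales matter, and they coincide for reversible chains. One is set by the eigenvalues of $\boldsymbol I-\boldsymbol P$ and determines the cost of an arbitrary start. The other is set by its singular values [10] and determines the fluctuations. We prove upper and lower bounds that match jointly in these two parameters and in $K$, $\delta$ and $\epsilon$. This answers both questions of [7], the first in the form of a sample complexity.

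Several of our tools are borrowed. The estimator corrects Grassberger's digamma estimator [11] by the smoothing that Orlitsky, Suresh and Wu [12] used to predict unseen species. It adapts to the confidence level by a Lepski-type intersection of intervals, as in [13]. Our concentration lemma is a form of an inequality of Huang and Li [14]. The initial distribution is handled by applying Jerison's mixing bound [15] to the chain observed at random times. The lower bound builds on moment matching [4], [5] and on the random weighted graphs of [9].

Section II introduces the time scales, and Section III illustrates their roles. Section IV presents the estimator and its guarantee. Section V gives the sample complexity, and Section VI lists what remains open. The theorems are proved in the appendices. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide only absolute constants. We write $\phi(u):=u\log u$ with $\phi(0)=0$, and $h$ for the binary entropy function.

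## II. Markov chain preliminaries

### A. Time scales

Let $\boldsymbol P$ be an irreducible transition matrix on an alphabet $\mathcal X$ with $2\le|\mathcal X|\le K$, and let $\boldsymbol\pi$ be its stationary distribution. We observe $X_0,\dots,X_n$, where $X_0$ has an arbitrary distribution $\boldsymbol q$. The entropy rate is
$$H(\boldsymbol P)=\sum_i\pi_iH_i,\qquad H_i:=-\sum_j\phi(P_{ij}).\tag{3}$$

Let $\|\cdot\|$ be the norm of $L^2(\boldsymbol\pi)$ and $\boldsymbol P^*$ the adjoint of $\boldsymbol P$. The chain is *reversible* if $\boldsymbol P^*=\boldsymbol P$. A function $f$ is *centered* if $\pi(f):=\sum_i\pi_if(i)=0$. Denote the eigenvalues of $\boldsymbol P$ by $1=\lambda_1,\lambda_2,\dots$. For a self-adjoint stochastic matrix $\boldsymbol M$, let $\gamma(\boldsymbol M)$ be one minus its second largest eigenvalue. The relaxation time and the pseudo relaxation time used in [7] are
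$$t_{\rm rel}:=\max_{i\ge2}\frac1{1-|\lambda_i|},\qquad t_{\rm ps}:=\min_{r\ge1}\frac r{\gamma((\boldsymbol P^*)^r\boldsymbol P^r)}.\tag{4}$$
Both are infinite for periodic chains. We work instead with
$$t_{\rm eig}:=\max_{i\ge2}\frac1{|1-\lambda_i|},\qquad t_{\rm sv}:=\max_{f\ne0\text{ centered}}\frac{\|f\|}{\|f-\boldsymbol Pf\|}.\tag{5}$$
These are the spectral radius and the norm of $(\boldsymbol I-\boldsymbol P)^{-1}$ on centered functions, and they are always finite. The second is the relaxation time in the sense of Chatterjee [10]. From the definitions,
$$\tfrac12\le t_{\rm eig}\le\min\{t_{\rm sv},t_{\rm rel}\}.\tag{6}$$
For reversible chains, $t_{\rm eig}=t_{\rm sv}\le t_{\rm rel}$ and $t_{\rm ps}\le t_{\rm rel}$.

We also use the Dobrushin coefficient $\mathrm{Dob}(\boldsymbol M)$, the largest total variation distance $d_{\rm TV}$ between two rows of $\boldsymbol M$. It is submultiplicative and bounds the moduli of the nontrivial eigenvalues. Hence $\gamma(\boldsymbol M^*\boldsymbol M)\ge1-\mathrm{Dob}(\boldsymbol M)$ whenever $\boldsymbol\pi\boldsymbol M=\boldsymbol\pi$.

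### B. Observing the chain at a random time

Jerison [15, Thm. 1.2] proved that a chain on at most $K$ states with finite relaxation time, from any start, is within $e^{-x}$ of stationarity in total variation after at most
$$2Kt_{\rm rel}\log t_{\rm rel}+4(1+\log2)Kt_{\rm rel}+2(x-1)t_{\rm rel}\tag{7}$$
steps. We apply this to an auxiliary chain.

Let $G$ be geometric on $\{0,1,\dots\}$ with mean $\mu:=3t_{\rm eig}$. The nontrivial eigenvalues of the stochastic matrix $\mathbb E[\boldsymbol P^G]$ are $(1+\mu(1-\lambda_i))^{-1}$. They have modulus at most $1/2$, so this matrix has relaxation time at most 2.

For an integer $x\ge1$, let $\sigma_x$ be the sum of $j:=17K+4x$ independent copies of $G$, independent of the chain. Then
$$d_{\rm TV}(\text{law of }X_{\sigma_x},\boldsymbol\pi)\le e^{-x},\qquad \mathbb P[\sigma_x>24t_{\rm eig}(17K+4x)]\le e^{-x}.\tag{8}$$
The first bound follows from (7). For the second, $\mathbb E e^{G/(4\mu)}=(1-\mu(e^{1/(4\mu)}-1))^{-1}\le2$, so that $\mathbb P[\sigma_x>8\mu j]\le2^je^{-2j}\le e^{-x}$.

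Now let $\sigma\ge0$ be any random integer, $\boldsymbol M:=\mathbb E[\boldsymbol P^\sigma]$, and $f$ a centered function. Since $\|\boldsymbol Mf\|^2\le(1-\gamma(\boldsymbol M^*\boldsymbol M))\|f\|^2$ and $\boldsymbol P$ is a contraction,
$$\tfrac12\gamma(\boldsymbol M^*\boldsymbol M)\|f\|\le\|f-\boldsymbol Mf\|\le\mathbb E[\sigma]\,\|f-\boldsymbol Pf\|.$$
Take first a constant $\sigma$ (cf. [10]), and then $\sigma=\sigma_2$, for which $\mathrm{Dob}(\boldsymbol M)\le1/2$ and $\mathbb E\sigma\le63Kt_{\rm eig}$. This gives
$$t_{\rm sv}\le2t_{\rm ps},\qquad t_{\rm sv}\le252\,Kt_{\rm eig}.\tag{9}$$

## III. Need for two time scales

The first example shows that an arbitrary start costs order $Kt_{\rm eig}$ observations. It is a reversible perturbation of a pure birth chain, as in [15, Sec. 2]. Fix $K\ge3$, $T\ge2$, $p\in\{1/4,1/2\}$ and a small $\beta>0$. On $\{1,\dots,K\}$, put
$$P_{i,i+1}=\frac3{2T}\quad(i\le K-2),\qquad P_{i,i-1}=\beta\quad(2\le i\le K-1),$$
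together with $P_{K-1,K}=p$ and $P_{K,K-1}=1-p$. The remaining mass is on the diagonal. This birth and death chain is reversible.

As $\beta\to0$, its nontrivial eigenvalues tend to $1-3/(2T)$ or $0$, and its entropy rate tends to $h(p)$. For small $\beta$, both choices of $p$ therefore have $t_{\rm rel}\le T$, and their entropy rates differ by more than $1/8$.

Started at state 1, the two chains can be coupled to agree until they reach $K-1$. That requires $K-2$ upward moves, so by Markov's inequality it occurs within $n$ steps with probability at most $3n/(2T(K-2))$. Consequently, if
$$n\le(K-2)T/3,\tag{10}$$
every estimate errs by more than $1/16$ with probability at least $1/4$ on one of the two chains.

The second example shows that eigenvalues can understate the memory of a non-reversible chain. Fix $T\ge1$ and $2\le a\le K/2$, and let $\mathcal C:=\{a+1,\dots,K\}$. Define $\boldsymbol Q$ as follows.

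- A state $i<a$ moves to $i+1$ with probability $1/T$, and otherwise stays.
- State $a$ moves to a uniform state of $\mathcal C$ with probability $1/T$, and otherwise stays.
- A state in $\mathcal C$ moves to a uniform state of $\mathcal C$.

For $z\in[1,2]$, add a reset to state 1:
$$(\boldsymbol P_z)_{ij}:=(1-r)Q_{ij}+r\,1_{j=1},\qquad\frac r{1-r}=\frac z{aT}.\tag{11}$$
On row vectors that sum to zero, $\boldsymbol P_z$ acts as $(1-r)\boldsymbol Q$, a device familiar from PageRank. Its nontrivial eigenvalues are thus $(1-r)(1-1/T)$ and $0$, and $t_{\rm rel}\le T$. Nevertheless the chain alternates between stretches of low and high entropy, each lasting order $aT$ steps. For $T=1$ and $a\asymp K$, all nontrivial eigenvalues vanish while the memory is of order $K$.

Let $\mathcal M(K,T_{\rm eig},T_{\rm sv})$ be the set of irreducible chains on at most $K$ states with $t_{\rm eig}\le T_{\rm eig}$ and $t_{\rm sv}\le T_{\rm sv}$. By (6) and (9), the relevant range is $T_{\rm eig}\le T_{\rm sv}\lesssim KT_{\rm eig}$. Define $\mathcal M_{\rm rel}(K,T)$ and $\mathcal M_{\rm ps}(K,T)$ in the same way by the conditions $t_{\rm rel}\le T$ and $t_{\rm ps}\le T$. Let $\mathcal M_{\rm rev}(K,T)$ consist of the reversible members of $\mathcal M_{\rm rel}(K,T)$. The last two are the classes of [7, Thm. 1].

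## IV. Entropy rate estimation

The estimator uses the last $m:=\lceil n/2\rceil$ transitions, through the counts
$$N_{ij}:=|\{n-m\le t<n:(X_t,X_{t+1})=(i,j)\}|,\qquad N_i:=\sum_jN_{ij}.$$
Let $\psi$ be the digamma function. For $d>0$, put $g_d(0):=0$ and, for integers $k\ge1$,
$$g_d(k):=k\psi(k)+(-1)^k\int_0^\infty\frac{t^k\,\mathbb P[\mathrm{Poi}(d/t)\ge k]}{(1+t)^2}\,dt.\tag{12}$$
Define
$$S_d:=\sum_i\phi(N_i)-\sum_{i,j}g_d(N_{ij}).\tag{13}$$
With $\phi$ in place of $g_d$, the ratio $S_d/m$ would be the plug-in estimate. Increasing $d$ improves our bound on the bias and worsens our bound on the tails, so we combine several values of $d$. Let
$$\rho(x):=80\left(\frac{K^2}{\log(e+K^2/x)}+x\right),\tag{14}$$
and for $\ell=1,\dots,m$ let
$$x_\ell:=\ell+3K\log(m+1),\qquad d_\ell:=\tfrac14\log(e+K^2/x_\ell),\qquad J_\ell:=[S_{d_\ell}-\rho(x_\ell),\,S_{d_\ell}+\rho(x_\ell)].$$
Take the least $\ell$ for which $J_\ell\cap\dots\cap J_m$ is nonempty, and let $\hat I$ be the midpoint of this intersection. The estimate $\hat H^{(n)}$ is the point of $[0,\log K]$ nearest to $\hat I/m$. It depends only on $K$ and the path.

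Our main result is proved in Appendix A.

**Theorem 1.** *There are absolute constants $C_1,C_2$ with the following property. Let $\boldsymbol P$ be any irreducible chain on at most $K$ states, started from any distribution, and let $n\ge C_1Kt_{\rm eig}$. For every $0<\epsilon\le1/8$, with $L:=\log(1/\epsilon)$,*
$$|\hat H^{(n)}-H(\boldsymbol P)|\le C_2\left(\frac{K^2}{n\log(e+K^2/L)}+\sqrt{\frac{t_{\rm sv}L\log^2K}n}\right)\tag{15}$$
*with probability at least $1-\epsilon$. For a stationary chain, this holds for all $n\ge1$.*

*Remark 1.* On both classes of [7, Thm. 1] we have $t_{\rm eig}\le t_{\rm sv}\le2T$. Compared with (2), the first term of (15) has no factor $T/\epsilon$ and is divided by a logarithm. In the second term, $K\epsilon^{-1}\log^2n'$ becomes $\log(1/\epsilon)\log^2K$.

*Remark 2.* The hypothesis is also weaker. Periodic chains are allowed, and even for aperiodic chains $t_{\rm sv}$ can be much smaller than $t_{\rm ps}$. For the lazy walk on a directed cycle, $t_{\rm sv}\asymp K$ while $t_{\rm rel}\asymp t_{\rm ps}\asymp K^2$.

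No time scale appears in the first term of (15) because $\hat I$ tracks the information in the observed transitions,
$$I:=\sum_{t=n-m}^{n-1}\log\frac1{P_{X_tX_{t+1}}},\tag{16}$$
whether or not the chain mixes. The following is proved in Appendix B.

**Theorem 2.** *For every transition matrix on at most $K$ states, irreducible or not, every initial distribution and every integer $1\le\ell\le m$,*
$$\mathbb P\big[|\hat I-I|>2\rho(x_\ell)\big]\le4e^{-\ell}.\tag{17}$$

## V. Sample complexity

For a class $\mathcal M$, let $n^*(\mathcal M,\delta,\epsilon)$ be the least $n$ for which some estimate is within $\delta$ of $H(\boldsymbol P)$ with probability at least $1-\epsilon$, for all $\boldsymbol P\in\mathcal M$ and all initial distributions. The next theorem, proved in Appendix C, shows that both terms of (15) and the condition on $n$ are sharp.

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that, for $K\ge3$, $2\le T_{\rm eig}\le T_{\rm sv}\le KT_{\rm eig}$, $0<\delta\le\delta_0$ and $\epsilon=e^{-L}\le1/8$,*
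$$n^*(\mathcal M(K,T_{\rm eig},T_{\rm sv}),\delta,\epsilon)\asymp\frac{K^2}{\delta\log(e+K^2/L)}+\frac{T_{\rm sv}L\log^2K}{\delta^2}+KT_{\rm eig}.\tag{18}$$
*The lower bound holds already for the members of the class with $t_{\rm rel}\le T_{\rm eig}$ and $t_{\rm ps}\le T_{\rm sv}$. If $T_{\rm sv}=T_{\rm eig}$, it holds for the reversible ones among these.*

**Corollary 1.** *For $T\ge2$ and $K,\delta,\epsilon$ as above, both $\mathcal M_{\rm rev}(K,T)$ and $\mathcal M_{\rm ps}(K,T)$ have*
$$n^*\asymp\frac{K^2}{\delta\log(e+K^2/L)}+\frac{TL\log^2K}{\delta^2}+KT,\tag{19}$$
*whereas $\mathcal M_{\rm rel}(K,T)$ has*
$$n^*\asymp\frac{K^2}{\delta\log K}+\frac{KTL\log^2K}{\delta^2}.\tag{20}$$

*Proof:* For (19), apply Theorem 3 and the inclusions $\mathcal M_{\rm rev}(K,T)\subseteq\mathcal M_{\rm ps}(K,T)\subseteq\mathcal M(K,2T,2T)$.

For $\mathcal M_{\rm rel}(K,T)$, the order of $n^*$ is the right side of (18) with $T_{\rm eig}=T$ and $T_{\rm sv}=KT$. The upper bound follows from Theorem 1, (6) and (9), and the lower bound from Theorem 3. The middle term then dominates the last. If $L\le K$, then $\log(e+K^2/L)\asymp\log K$. If $L>K$, the middle term dominates $K^2/\delta$. Either case gives (20). ∎

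*Remark 3.* Taking a median of repeated estimates multiplies the whole sample size by $L$. By (19), this is wasteful. For fixed $\delta$ and $T$, a path of length $O(K^2/\log K)$ already gives error probability $\exp(-K^{1.99})$.

## VI. Discussion

The three terms of (18) have separate causes: rarely observed transitions, fluctuations of the time spent in each state, and the initial distribution. Reversibility affects the order of only the second, by forcing $t_{\rm sv}=t_{\rm eig}$.

Some questions remain. 1) Our lower bounds assume $T_{\rm eig}\ge2$ and $\delta\le\delta_0$. They do not address nearly independent processes, for which see [9], or errors that grow with $K$. 2) We have not optimized the constants, and (14) is conservative. 3) It would be of interest to know whether the time scales (5), together with the least stationary probability, control the estimation of Rényi entropy rates of non-reversible chains.

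## Appendix A
## Proof of Theorem 1

We use Theorem 2 and two concentration bounds. The first is a standard form of Bernstein's inequality.

**Lemma 1.** *Let $\xi_1,\dots,\xi_M$ be martingale differences whose conditional absolute moments of each integer order $p\ge2$ are at most $p!B^p$. For $x>0$,*
$$\mathbb P\Big[\Big|\sum_t\xi_t\Big|>3B\max\{x,\sqrt{Mx}\}\Big]\le2e^{-x}.$$

*Proof:* For $|s|\le1/(2B)$, the conditional mean of $e^{s\xi_t}$ is at most $1+\sum_{p\ge2}(|s|B)^p\le e^{2s^2B^2}$. Apply the Chernoff bound with $|s|=\min\{1,\sqrt{x/M}\}/(2B)$. ∎

The second is a maximal, Hoeffding-type version of the inequality in [14], whose approach we follow.

**Lemma 2.** *Let the chain be stationary, let $f$ be centered with $|f|\le b$, and put $F_t:=\sum_{u=0}^{t-1}f(X_u)$. For $x\ge1$, with probability at least $1-3e^{-x}$,*
$$\max_{t\le n}|F_t|\lesssim b\sqrt{t_{\rm sv}nx}.$$

*Proof:* We first show that, for all real $s$,
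$$\mathbb Ee^{sF_t}\le\exp(18\,t\,t_{\rm sv}s^2b^2).\tag{21}$$
If $|s|b>1/(8t_{\rm sv})$, this follows from $|F_t|\le tb$. Otherwise $|s|b\le1/4$, and
$$\kappa:=e^{|s|b}-1\le2|s|b\le\frac1{4t_{\rm sv}}.$$

Let $v_t(i):=\mathbb E[\exp(s\sum_{u=1}^tf(X_u))\mid X_0=i]$ and $a_t:=\pi(v_t)=\mathbb Ee^{sF_t}$. Conditioning on the first step gives $v_{t+1}=\boldsymbol P(e^{sf}v_t)$. Removing the last summand gives $|v_{t+1}-v_t|\le\kappa v_t$ pointwise. Therefore
$$\|v_t-\boldsymbol Pv_t\|=\big\|v_t-v_{t+1}+\boldsymbol P((e^{sf}-1)v_t)\big\|\le2\kappa\|v_t\|.$$
By (5), $\|v_t-a_t\|\le2\kappa t_{\rm sv}(a_t+\|v_t-a_t\|)$, and so $\|v_t-a_t\|\le4\kappa t_{\rm sv}a_t$. It follows that
$$a_{t+1}=a_t\pi(e^{sf})+\pi\big((e^{sf}-1)(v_t-a_t)\big)\le a_t(1+s^2b^2+4\kappa^2t_{\rm sv})\le a_t(1+18t_{\rm sv}s^2b^2).$$
This proves (21).

Choose $J$ with $n\le2^J<2n$. For $0\le j\le J$, divide $\{0,\dots,2^J-1\}$ into $2^j$ equal consecutive blocks. By (21) and stationarity, the sum of $f$ over a given block exceeds
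$$y_j:=b\sqrt{72\,t_{\rm sv}2^{J-j}(x+2j)}$$
in absolute value with probability at most $2e^{-x-2j}$. Summed over all blocks and levels, these probabilities total at most $3e^{-x}$. Each $F_t$ is a sum over at most one block from each level, and $\sum_jy_j\lesssim b\sqrt{t_{\rm sv}nx}$. ∎

*Proof of Theorem 1:* Let $C'$ be a large absolute constant. The error never exceeds $\log K$, so (15) holds when $n\le C't_{\rm sv}L$, provided that $C_2\ge\sqrt{C'}$. Assume $n>C't_{\rm sv}L$, and put $\ell:=\lceil L\rceil+3$. Then $\ell\le3L\le m$.

Let $\zeta_t:=\log(1/P_{X_tX_{t+1}})$ and $f(i):=H_i-H(\boldsymbol P)$. We have
$$\hat I-mH(\boldsymbol P)=(\hat I-I)+\sum_{t=n-m}^{n-1}(\zeta_t-H_{X_t})+\sum_{t=n-m}^{n-1}f(X_t).\tag{22}$$

*First term.* By Theorem 2, its absolute value is at most $2\rho(x_\ell)$, except with probability $4e^{-\ell}$. The function $\rho$ is increasing, and $\rho(cx)\le c\rho(x)$ for $c\ge1$.

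If $\log(m+1)\le\sqrt K$, then $x_\ell\le3L+3K^{3/2}$. Since $\rho(K^{3/2})\lesssim\rho(1)$, we get $\rho(x_\ell)\lesssim\rho(L)$. Otherwise $K<\log^2(m+1)$, and
$$\rho(x_\ell)\le80(K^2+x_\ell)\lesssim L+\log^4(m+1)\lesssim L+\sqrt m.$$
As $1\le L\le m$, both cases give
$$\rho(x_\ell)\lesssim\frac{K^2}{\log(e+K^2/L)}+\sqrt{mL}.$$

*Second term.* The summands are martingale differences. Given the past, $\mathbb P[\zeta_t>\log K+y]\le e^{-y}$, because each row has at most $K$ entries. Also
$$|\zeta_t-H_{X_t}|\le\log K+(\zeta_t-\log K)^+.$$
Lemma 1 thus applies with $B=3\log K$. It bounds the absolute value of the term by $9\sqrt{m\ell}\log K$, except with probability $2e^{-\ell}$.

*Third term.* Take $\sigma=\sigma_\ell$ from Section II-B. The process $\{X_{\sigma+t}\}_{t\ge0}$ is a Markov chain with matrix $\boldsymbol P$. By (8), its law is within $e^{-\ell}$ of that of the stationary chain. By Lemma 2, all its partial sums of $f$ up to length $n$ are $O(\sqrt{t_{\rm sv}n\ell}\log K)$, except with probability $4e^{-\ell}$.

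For large enough $C_1$ and $C'$, we have $24t_{\rm eig}(17K+4\ell)\le n-m$. Hence $\sigma\le n-m$, except with probability $e^{-\ell}$. In that case the third term is a difference of two of these partial sums. For a stationary chain we take $\sigma=0$ instead, and the condition $n\ge C_1Kt_{\rm eig}$ is not needed.

The exceptional probabilities total at most $11e^{-\ell}\le\epsilon$. Divide (22) by $m\ge n/2$. Projection onto $[0,\log K]$ does not increase the error, so (15) follows. ∎

## Appendix B
## Proof of Theorem 2

**Lemma 3.** *For $d>0$ and all integers $k\ge0$, $|g_d(k)-\phi(k)|\le2e^d$. If $Y\sim\mathrm{Poi}(\lambda)$ with $\lambda\ge0$, then $|\mathbb Eg_d(Y)-\phi(\lambda)|\le1/d$.*

*Proof:* Since $\mathbb P[\mathrm{Poi}(r)\ge k]\le r^k/k!$, the integral in (12) is at most $d^k/k!\le e^d$. Together with $\log k-1/k\le\psi(k)\le\log k$, this proves the first claim. It also justifies the exchange of sum and integral below.

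The second claim is trivial for $\lambda=0$, so let $\lambda>0$. Using $\psi(k+1)=\psi(1)+\int_0^1(1-(1-u)^k)\,du/u$ and the standard formula for the exponential integral, we obtain, as in [11],
$$\begin{aligned}\mathbb E[Y\psi(Y)1_{Y\ge1}]&=\lambda\left(\psi(1)+\int_0^1\frac{1-e^{-\lambda u}}u\,du\right)=\phi(\lambda)+\lambda\int_1^\infty\frac{e^{-\lambda u}}u\,du\\&=\phi(\lambda)+e^{-\lambda}\int_0^\infty\frac{1-e^{-\lambda t}}{(1+t)^2}\,dt.\end{aligned}$$
The last step is an integration by parts. With $\Phi_r(y):=\sum_{k\ge0}\frac{(-y)^k}{k!}\mathbb P[\mathrm{Poi}(r)\ge k]$, this gives
$$\mathbb Eg_d(Y)-\phi(\lambda)=e^{-\lambda}\int_0^\infty\frac{\Phi_{d/t}(\lambda t)-e^{-\lambda t}}{(1+t)^2}\,dt.\tag{23}$$

As in [12], a Bessel function controls the integrand. We have $\Phi_r(0)=1$ and
$$\Phi_r'(y)+\Phi_r(y)=e^{-r}\sum_{k\ge0}\frac{(-ry)^k}{(k!)^2}.$$
The series is the Bessel function of order zero at $2\sqrt{ry}$, which lies in $[-1,1]$. Solving the differential equation gives $|\Phi_r(y)-e^{-y}|\le e^{-r}$ for $y\ge0$. Thus (23) is at most $\int_0^\infty e^{-d/t}t^{-2}\,dt=1/d$ in absolute value. ∎

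*Proof of Theorem 2:* Fix $\ell$, and write $x=x_\ell$ and $d=d_\ell$. Define
$$D(k,\lambda):=k\log\frac k\lambda-k+\lambda,\qquad\xi(k,\lambda):=D(k,\lambda)+g_d(k)-\phi(k),$$
where $D(0,\lambda)=\lambda$. Since $\sum_j(N_{ij}-N_iP_{ij})=0$ for every $i$,
$$I-S_d=\sum_{i,j}\xi(N_{ij},N_iP_{ij}).\tag{24}$$

*Independent counts.* Let $Y_{ij}\sim\mathrm{Poi}(\lambda_{ij})$ be independent, with arbitrary means. The Chernoff bounds for the two Poisson tails give $\mathbb P[D(Y_{ij},\lambda_{ij})\ge y]\le2e^{-y}$. The $p$th moment of this nonnegative variable is therefore at most $2\,p!$.

By Lemma 3, the mean of $\xi(Y_{ij},\lambda_{ij})$, which equals $\mathbb Eg_d(Y_{ij})-\phi(\lambda_{ij})$, is at most $1/d$ in absolute value. After centering, its $L^p$ norm is at most
$$2\big((2\,p!)^{1/p}+2e^d\big)\le8e^d(p!)^{1/p}.$$
By Lemma 1, except with probability $2e^{-x}$,
$$\Big|\sum_{i,j}\xi(Y_{ij},\lambda_{ij})\Big|\le\frac{K^2}d+24e^d\max\{x,K\sqrt x\}\le\rho(x).\tag{25}$$
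To check the last inequality, suppose first that $x\ge K^2$. Then $e^d\le2$, and the second summand is at most $48x$. If $x<K^2$, then $e^{4d}\le4K^2/x$, and the second summand is at most $48K^2e^{-d}\le18K^2/d$.

*Markov counts.* Given $X_{n-m}$, the rest of the path is determined by listing, for each state, the successive destinations of the moves out of that state [16]. So for a matrix $(n_{ij})$ with row sums $n_i$ and total $m$,
$$\mathbb P[(N_{ij})=(n_{ij})]\le\prod_in_i!\prod_j\frac{P_{ij}^{n_{ij}}}{n_{ij}!}=\prod_i\frac{n_i!\,e^{n_i}}{n_i^{n_i}}\;\prod_{i,j}\mathbb P[\mathrm{Poi}(n_iP_{ij})=n_{ij}],\tag{26}$$
with $0^0=1$. Each factor $n_i!e^{n_i}/n_i^{n_i}$ is at most $e\sqrt m\le(m+1)^2$, and there are at most $(m+1)^K$ vectors $(n_i)$. For each such vector, apply (25) with $\lambda_{ij}=n_iP_{ij}$. By (24) and (26),
$$\mathbb P[I\notin J_\ell]\le(m+1)^{3K}\cdot2e^{-x_\ell}=2e^{-\ell}.$$

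*Combining the levels.* Except with probability $\sum_{j\ge\ell}2e^{-j}\le4e^{-\ell}$, the number $I$ lies in $J_\ell\cap\dots\cap J_m$. The index selected in the definition of $\hat I$ is then at most $\ell$. Hence $I$ and $\hat I$ both lie in $J_\ell$, which has length $2\rho(x_\ell)$. ∎

## Appendix C
## Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound it suffices to treat the three terms of (18) separately. Write $T:=T_{\rm eig}$, and recall that members of $\mathcal M_{\rm rev}(K,T)$ have all four time scales at most $T$. The term $KT$ was established in (10). Below, $K_0$ is a sufficiently large absolute constant and $\delta_0$ a sufficiently small one.

### A. The term $T_{\rm sv}L\delta^{-2}\log^2K$

Suppose that two chains have entropy rates more than $2\delta$ apart, and that the relative entropy between corresponding rows is at most $\kappa$. From a common initial state, the relative entropy between the laws of their paths is at most $n\kappa$. By the Bretagnolle–Huber inequality [17, Lemma 2.6], the two error probabilities of any test sum to at least $\frac12e^{-n\kappa}$. An estimate that is valid for both chains therefore requires
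$$n\ge\frac1\kappa\log\frac1{4\epsilon}\ge\frac L{3\kappa}.\tag{27}$$
We also use the bound $(u-v)^2/(v(1-v))$ on the relative entropy between $\mathrm{Bernoulli}(u)$ and $\mathrm{Bernoulli}(v)$.

*The case $T_{\rm sv}\le K_0T$.* Let $k:=K-1$ and take states $0,\dots,k$. From state 0, move with probability $p/T$ to a uniform nonzero state, and otherwise stay. From a nonzero state, move with probability $(1-p)/T$ to 0, and otherwise to a uniform nonzero state.

This chain is reversible, with $\pi_0=1-p$ and nontrivial eigenvalues $1-1/T$ and $0$. Its entropy rate is
$$p\log k+(1-p)h(p/T)+p\,h((1-p)/T).$$
Take $p=\frac12\pm\Delta$ with $\Delta:=2\delta/\log k\le1/4$. The sum of the last two terms is the same for both choices, so the entropy rates differ by $4\delta$. We may take $\kappa=64\Delta^2/T$, and (27) gives
$$n^*(\mathcal M_{\rm rev}(K,T),\delta,\epsilon)\gtrsim TL\delta^{-2}\log^2K.\tag{28}$$
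This bound holds for all $K\ge3$ and $T\ge2$, and it settles the present case.

*The case $T_{\rm sv}>K_0T$.* Here $K>K_0$. Use the chain (11) with $a:=\lfloor T_{\rm sv}/(4T)\rfloor\in[2,K/4]$. We saw that $t_{\rm rel}\le T$. Since $\mathrm{Dob}(\boldsymbol P_z)\le1-r$,
$$t_{\rm ps}\le1/r\le1+aT\le T_{\rm sv}/2,$$
and so $t_{\rm sv}\le T_{\rm sv}$ by (9).

Put $y:=(1+z/a)^{-1}$ and $u:=(1-r)/T=ar/z$. The balance equations give $\pi_i=(1-y)y^{i-1}$ for $i\le a$, and $\pi(\mathcal C)=y^a$. Hence $H(\boldsymbol P_z)=y^a\log(K-a)+R(z)$, where
$$R(z):=(1-y)h(u)+y\,h(r)+(y-y^a)(1-r)h(1/T).$$
We have $r\le1/2$, $0\le dr/dz\le r$ and $u\in[r,1-r]$. On that interval $|h'|\le\log(1/r)$. The derivatives of $y$ and $y^a$ are at most 1 in absolute value. It follows that $|R'(z)|\lesssim1$.

On the other hand,
$$\frac{d}{dz}y^a=-(1+z/a)^{-a-1}\le-e^{-3}.$$
For large $K_0$, the derivative of $H(\boldsymbol P_z)$ is therefore at most $-\frac1{40}\log K$ on $[1,2]$.

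Take $z=1$ and $z=1+\Delta$, with $\Delta:=120\delta/\log K\le1$. The entropy rates differ by at least $3\delta$. Each row of $\boldsymbol P_z$ is the image of $\mathrm{Bernoulli}(r)$ under a kernel that does not depend on $z$. The two reset probabilities $r_1<r_2$ satisfy $r_2-r_1\le r_2\Delta$. By data processing, we may take
$$\kappa=2r_2\Delta^2\le\frac{4\Delta^2}{aT}\lesssim\frac{\Delta^2}{T_{\rm sv}}.$$
Now (27) gives the required bound.

### B. The term $K^2/(\delta\log(e+K^2/L))$

We prove this bound for $\mathcal M_{\rm rev}(K,2)$. It follows from (28) unless
$$K\ge K_0,\qquad\delta\ge K^{-2},\qquad L\le K^2/\log^2K,\tag{29}$$
so assume (29). We need priors of the kind used in [4], for which we give an explicit construction.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1]$ such that, for every integer $s\ge2$, there are random variables $U^0,U^1\in[0,s^2]$ with the same first $s$ moments, mean at most 1, and $\mathbb E\phi(U^0)-\mathbb E\phi(U^1)\ge c_0$.*

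*Proof:* Let $\mathcal U:=\{2,3\}\cup\{1,4,\dots,s^2\}$, and note that $\sum_{u\in\mathcal U}1/u<3$. Define a signed measure $\nu$ on $\{0\}\cup\mathcal U$ by
$$\nu(0):=1,\qquad\nu(u):=-\prod_{v\in\mathcal U\setminus\{u\}}\frac v{v-u}.$$
By Lagrange interpolation at 0, $\nu$ annihilates polynomials of degree at most $s$. Direct calculation gives
$$|\nu(j^2)|=\frac6{|j^2-2|\,|j^2-3|}\cdot\frac{2(s!)^2}{(s-j)!\,(s+j)!}\lesssim j^{-4}.$$
Also $|\nu(2)|,|\nu(3)|\lesssim1$, because $\prod_j|1-2/j^2|$ and $\prod_j|1-3/j^2|$ converge to positive limits. Thus $\int(1+u)\,d|\nu|\le A$ for an absolute constant $A\ge1$.

Partial fractions give $\int\frac t{u+t}\,d\nu(u)=\prod_{v\in\mathcal U}(1+t/v)^{-1}$. Since $\phi(u)=\int_0^\infty\big(\frac u{1+t}-1+\frac t{u+t}\big)dt$,
$$\int\phi\,d\nu=\int_0^\infty\prod_{v\in\mathcal U}(1+t/v)^{-1}dt\ge\int_0^\infty e^{-3t}dt=\frac13.$$
The positive and negative parts of $\nu$ have the same mass, which lies in $[1,A]$. Normalize them to be the laws of $AU^0$ and $AU^1$, respectively. The means are equal, so the lemma holds with $c_0=1/(3A^2)$. ∎

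Set $k:=K-1$ and
$$s:=\lceil3\log(K^2/L)\rceil\le7\log K,\qquad\alpha:=\frac1{16s},\qquad\eta:=\frac{48\delta}{c_0}\in\Big[K^{-2},\frac1{16}\Big],\qquad\tau:=\frac\alpha{2\eta}.$$
We show that no estimate is valid if $n\le k^2\tau/2$. This suffices, since $k^2\tau\asymp K^2/(\delta\log(e+K^2/L))$.

We will couple two random chains and condition on a rare event on which their data agree. The remaining requirements then need to hold only with constant conditional probability, however small $\epsilon$ is.

*The chains.* Given symmetric nonnegative numbers $u_{ij}$, $1\le i\ne j\le k$, consider the random walk on $\{0,\dots,k\}$ with weights
$$w_{00}=k^2,\qquad w_{0i}=w_{i0}=k,\qquad w_{ij}=\eta u_{ij},\qquad w_{ii}=0\quad(i,j\ge1).$$
It is irreducible and reversible. Put
$$r_i:=\frac1k\sum_{j\ne i}u_{ij},\qquad\bar r:=\frac1k\sum_ir_i,\qquad\bar\phi:=\frac1{k^2}\sum_{i\ne j}\phi(u_{ij}).$$
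If all $r_i\le2$, every row gives probability at least $1/2$ to state 0, and the chain lies in $\mathcal M_{\rm rev}(K,2)$. The total weight is $k^2(3+\eta\bar r)$, and (3) becomes
$$(3+\eta\bar r)H=\log(4k)+\frac1k\sum_i\phi(1+\eta r_i)+\eta\bar r\log\frac k\eta-\eta\bar\phi.\tag{30}$$

*Coupling the weights.* For $b\in\{0,1\}$, let $Y^b$ be $\mathrm{Poi}(\alpha U^b)$ given $U^b$. Expand the Poisson probabilities in powers of $U^b$. The terms of degree at most $s$ cancel, so
$$d_{\rm TV}(Y^0,Y^1)\le\frac12\sum_{j>s}\frac{(2\alpha s^2)^j}{j!}\le\frac12\sum_{j>s}(e/8)^j\le\frac12e^{-s}.$$
The same expression bounds $\mathbb P[Y^0>s]$. Hence $(U^0,Y^0)$ and $(U^1,Y^1)$ can be coupled so that the event $\{Y^0=Y^1\le s\}$ fails with probability
$$\theta\le e^{-s}\le(L/K^2)^3\le\log^{-6}K.$$

Take an independent copy of this coupling for each unordered pair $\{i,j\}\subseteq\{1,\dots,k\}$. Let $\boldsymbol P^b$ be the chain with $u_{ij}=U^b_{ij}$. Let $E$ be the event that $Y^0_{ij}=Y^1_{ij}\le s$ for all pairs. Then
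$$\mathbb P[E]\ge e^{-K^2\theta}\ge e^{-L/\log^4K}\ge\epsilon^{1/4}.\tag{31}$$

*Coupling the paths.* A Markov chain can be generated by giving each state an i.i.d. list of destinations drawn from its row, and reading the next unused entry at each visit [16]. Start both chains at 0, and give them the same list at state 0. For $i\ge1$, form the list from independent Poisson processes of rates $w_{ij}$, $j\ne i$, by recording the labels $j$ in order of arrival. Couple these processes as follows.

- The process for $(i,0)$, which has rate $k$, is shared.
- For each pair $\{i,j\}$ of nonzero states, draw a shared i.i.d. sequence of points. Each point has a uniform position in $[0,\tau]$ and a fair direction, $(i,j)$ or $(j,i)$. Chain $b$ uses the first $Y^b_{ij}$ points. Given $U_{ij}^b$, these form two independent Poisson processes of rate $\alpha U^b_{ij}/(2\tau)=\eta U^b_{ij}$. Continue them independently after $\tau$.

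Given $\boldsymbol P^b$, the $b$th path has the correct law. On $E$, the entries that arrive by time $\tau$ are the same for both chains.

Let $G_i\sim\mathrm{Poi}(k\tau)$ count the points of the process $(i,0)$ in $[0,\tau]$. Let $V_i$ count the occurrences of $i$ among the first $n$ entries of the list at 0. These variables are independent of $E$, and $V_i$ is binomial with mean $n/(2k)\le k\tau/4$.

We claim that, given $E$, with probability at least $1/2$ the following hold for all $i\ge1$:
$$r_i^0,r_i^1\le2,\qquad|r_i^0-r_i^1|\le\log^{-2}K,\qquad\bar\phi^0-\bar\phi^1\ge c_0/2,\tag{32}$$
$$V_i\le\tfrac38k\tau,\qquad\sum_{j\ne i}Y^0_{ij}\le\tfrac38k\tau,\qquad G_i\ge\tfrac34k\tau.\tag{33}$$

Conditioning on $E$ preserves independence between pairs. It shifts the mean of $U^b_{ij}$ by at most $s^2\theta=O(\log^{-4}K)$, and that of $\phi(U^b_{ij})$ by at most $(1+s^3)\theta=O(\log^{-3}K)$. It leaves $Y^0_{ij}$ in $[0,s]$, with mean at most $2\alpha\le\tau/4$. Moreover, $k\tau\ge k/(2s)$ and $s\le7\log K$.

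Apply Hoeffding's inequality to the sums over pairs, and the Chernoff bound to $V_i$ and $G_i$. Each of the $O(K)$ conditions fails with conditional probability $O(\exp(-cK/\log^8K))$, where $c>0$ is absolute. This proves the claim for large $K_0$.

Let $F$ be the event that $E$, (32) and (33) all hold. By (31) and $\epsilon\le1/8$,
$$\mathbb P[F]\ge\tfrac12\epsilon^{1/4}>2\epsilon.\tag{34}$$

*On $F$, the paths agree up to time $n$.* They agree until some list $i\ge1$ needs an entry that arrives after $\tau$. Suppose that this first happens within $n$ steps. State $i$ has then been visited more than $G_i$ times. Each visit used a distinct entry labelled $i$. That entry was either among the first $n$ entries at state 0, or arrived by time $\tau$ at another state. The number of visits is thus at most $V_i+\sum_jY^0_{ij}\le G_i$, a contradiction.

*On $F$, the entropy rates are separated.* By (32), both chains lie in $\mathcal M_{\rm rev}(K,2)$. Subtract the two instances of (30). The function $\phi$ is 2-Lipschitz on $[1,2]$, and we have $H(\boldsymbol P^0)\le\log K$ and $\log(k/\eta)\le3\log K$. Hence
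$$(3+\eta\bar r^1)\big(H(\boldsymbol P^1)-H(\boldsymbol P^0)\big)\ge\eta\left(\frac{c_0}2-\frac{2+4\log K}{\log^2K}\right)\ge\frac{\eta c_0}4.$$
It follows that $H(\boldsymbol P^1)-H(\boldsymbol P^0)\ge\eta c_0/16=3\delta$.

On $F$, any estimate therefore errs by more than $\delta$ for at least one of two chains in the class. For a valid estimate and each $b$, the probability that $\boldsymbol P^b$ lies in the class and such an error occurs is at most $\epsilon$. This would give $\mathbb P[F]\le2\epsilon$, contradicting (34). ∎
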